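# Weak Exogeneity with an Unknown Feedback Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the bias of least squares (OLS) can be corrected in the model of Mikusheva and Sølvsten (2025). There are $T$ observations and $K$ regressors, and i.i.d. errors feed back linearly into the regressors for $L$ periods. The feedback is time invariant and bounded in total size, the strictly exogenous part of the design is arbitrary, and $K/T$ is bounded away from one. We prove that if $K(L+1)\ge 3T$, no estimator of a linear contrast improves on the worst-case OLS rate $T^{-1/2}+K/T$. This holds even with standard Gaussian errors, a single feedback direction, and a known lag profile. Thus every positive limit of $K/T$ rules out uniformly consistent estimation at some finite $L$. The condition has the right order: root-$T$ estimation is possible if $KL\le T/10$ and, for fixed $L$, if $\limsup K(L+1)/T<1$. If the single feedback direction is known, root-$T$ estimation is possible whenever $KL=O(T)$ and $\limsup K/T<1/2$, and the constant $1/2$ is sharp.

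## 1 Introduction

In time series regressions, today's shock to the outcome often moves tomorrow's regressors. Mikusheva and Sølvsten (2025), henceforth MS, show that with many regressors such feedback can make OLS inconsistent. They also give a remedy. When feedback lasts one period and $K<T/5$, an instrument built from the regressors and their leads removes the bias for every design.

Their remedy does not use the feedback direction, that is, the combination of regressors that responds to the shock. This matters because the direction is a $K$-vector about which researchers know little. For feedback lasting $L$ periods, MS propose an extension that works if a system of $L$ equations has a suitable solution. One might expect that some correction always exists for finite $L$, and that ignorance of the direction costs little.

We show that both expectations fail. We work throughout in the MS model, with i.i.d. errors, linear time-invariant feedback of bounded total size, and $K/T$ bounded away from one.

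Our main result is a lower bound for all estimators. Once $K(L+1)\ge3T$, the minimax rate for a linear contrast is $T^{-1/2}+K/T$, and uncorrected OLS attains it. Two further results locate the source of this bound. First, the MS system is solvable, and root-$T$ estimation is possible, whenever $KL\le T/10$, even if $L$ grows. Second, a researcher who knows which regressor receives the feedback attains the root-$T$ rate whenever $KL=O(T)$ and $\limsup K/T<1/2$.

For fixed $L$ and $K/T\to\kappa\in(0,1)$, the results are as follows.

| Feedback direction | Root-$T$ estimator exists | No uniformly consistent estimator exists |
|---|---|---|
| Unknown | $\kappa<1/(L+1)$ | $\kappa>\min\{1/2,\ 3/(L+1)\}$ |
| Single and known | $\kappa<1/2$ | $\kappa>1/2$ |

For an unknown direction and $L\ge2$, we determine the threshold only up to a factor of at most three.

The lower bound reverses the usual order of a construction. We first draw the regressors and an independent outcome. We then choose the feedback direction as a function of these data, using the resolvent of a skew-symmetric matrix formed from the regressors. This can be done in two ways that give the coefficient of interest opposite signs. In both, the implied errors are almost independent of the implied exogenous design.

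Three lines of work are closest to ours. The first constructs internal instruments under feedback. It includes Arellano and Bond (1991), MS, and Mikusheva, Sølvsten and Jing (2025). The last paper treats one regressor of interest with strictly exogenous controls, and our estimator in Section 4 has the ratio form used there. We know of no published lower bound on the rate of estimation in the MS model.

The second line gives lower bounds for adaptively collected data (Khamaru et al., 2021; Lattimore, 2023; see also Lin et al., 2023). These bounds allow the design to depend on past outcomes arbitrarily, and they scale the loss by the realized design. Our bound needs only one known linear filter of finite length.

The third line proves indistinguishability by mixing over a hidden vector, as Cai and Guo (2017) do for sparse regression. Hiding a solution in data that look like pure noise is known as quiet planting (Krzakala and Zdeborová, 2009). We have not seen the resolvent construction elsewhere.

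Section 2 presents the lower bound. Section 3 gives estimators for shorter feedback, and Section 4 treats a known direction. Appendix A contains the proofs.

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The lag matrix $D$ has entries $D_{t,t-1}=1$, and $D_c$ is its circulant version. The Fourier frequencies are $\omega_j=2\pi j/T\in(-\pi,\pi]$. The orthogonal projection off the columns of $W$ is $M_W$. The constants $c_0,C_0>0$ are fixed. Generic constants $c,C$ may depend on them, but not on $T$, $K$ or, unless it is fixed, $L$.

## 2 Optimality of OLS

### 2.1 Model and assumptions

We observe $(X,y)$ from
$$y_t=x_t'\beta+\varepsilon_t,\qquad t=1,\dots,T,$$
with $x_t\in\mathbb R^K$. The target is $\theta=r'\beta$ for a known $r\ne0$.

**Assumption 1.**

(i) $x_t=\tilde x_t+\sum_{\ell=1}^L\alpha_\ell\varepsilon_{t-\ell}$, where $\tilde X=[\tilde x_1,\dots,\tilde x_T]'$ is non-random with rank $K$.

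(ii) The errors $\{\varepsilon_t\}_{t=1-L}^T$ are i.i.d. with mean zero, variance $\sigma^2$, and $\mathbb E\varepsilon_t^4\le C_0$.

(iii) With $\|v\|_\sim^2=v'(\tilde X'\tilde X/T)^{-1}v$, we have $\|r\|_\sim\le1$ and $\sum_\ell\|\alpha_\ell\|_\sim\le1$.

(iv) $K\le(1-c_0)T$. Both $K$ and $L$ may depend on $T$.

For fixed $L$, this is Assumption 2 in the arXiv version of MS, conditional on $\tilde X$ and with explicit bounds in part (iii). The unknowns include $\tilde X$, $\beta$ and the $\alpha_\ell$. All $O_p$ statements are uniform over the models that satisfy Assumption 1.

### 2.2 The idea of the construction

This subsection is heuristic. Let the feedback have a single direction, $\alpha_\ell=p_\ell\alpha$, and let the errors be standard Gaussian. Apart from initial conditions, $X=\tilde X+N\varepsilon\alpha'$, where $N=\sum_\ell p_\ell D^\ell$.

Suppose $N$ were symmetric and positive definite. A single Gaussian regressor $x$ with covariance $N$ would then satisfy $\mathbb E[\varepsilon\mid x]=\alpha x$. Feedback would look exactly like a change in $\beta$.

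A causal filter is never symmetric, but it can be nearly symmetric at most frequencies. We take $p$ to be a rescaled polynomial of Suffridge (1969). Its phase $\phi(\omega)$ is moderate for $|\omega|\ge2\pi/(L+1)$ and decays as $|\omega|$ grows. We remove the lower frequencies with sinusoidal controls. On the remaining frequencies,
$$N=R(I-S)^{-1}R,$$
where $R$ is positive definite and $S$ is skew-symmetric with eigenvalues $i\tan\phi(\omega_j)$. A researcher who knows the direction can detect the asymmetry $S$ and undo the bias.

To conceal $S$, draw $k$ regressors $X=RG$, where $G$ has independent standard Gaussian entries. Draw $y$ independently of them. For a small $\tau>0$, set
$$\alpha\approx\pm\tau\,(\nu I+G'SG/k)^{-1}e_1,\qquad \beta=-\alpha,\qquad \varepsilon=y+X\alpha,$$
where $\nu=1-k^{-1}\sum_j\sin^2\phi(\omega_j)$.

If $\nu>0$, Gaussian integration by parts gives $\beta_1\approx\mp\tau$ and $\mathbb E[Xe_1\varepsilon']\approx\pm\tau N$. The latter is the cross-covariance that feedback through $N$ would generate, asymmetry included. Both signs therefore explain the same data.

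The construction uses about $2T/(L+1)$ controls and needs just under $T/(L+1)$ further regressors to make $\nu$ positive. This accounts for the constant three.

### 2.3 Lower bound

**Theorem 1 (Optimality of OLS).** *Suppose Assumption 1 holds.*

*(i) $r'\hat\beta^{\rm OLS}-\theta=O_p(T^{-1/2}+K/T)$.*

*(ii) If $K(L+1)\ge3T$, then for all large $T$,*
$$\inf_{\hat\theta}\ \sup\ \mathbb P\Big(|\hat\theta-\theta|\ge c\,\big(T^{-1/2}+K/T\big)\Big)\ge\frac13. \tag{1}$$
*The infimum is over all estimators. The supremum may be restricted to models with $N(0,1)$ errors and $\alpha_\ell=p_\ell\alpha$, where the scalars $p_\ell$ are known and depend only on $(T,K)$.*

*(iii) If also $K\ge c_0T$, then (1) holds under the additional restriction $\|\alpha_\ell\|_\sim\le b_\ell$, for any fixed positive sequence $(b_\ell)$. The constant $c$ then depends on this sequence.*

For example, with $K=T/10$ and $29$ feedback lags, no estimator is uniformly consistent. Part (iii) shows that a positive bound on the decay of the feedback, however fast, does not restore consistency. With $K=T^{3/4}$ and $L=3T^{1/4}$, the minimax rate is $T^{-1/4}$.

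These are worst-case statements. The least favorable designs contain sinusoids and period dummies with unrestricted coefficients, and their exogenous part is tailored to $\alpha$. The theorem does not say that bias correction is useless for a particular design. It says that a guarantee in this region needs assumptions beyond those of MS.

## 3 Consistent estimators for short feedback

For a matrix $\Gamma$ with $\|\Gamma\|<1$, write $\Omega=I-\Gamma$ and
$$\hat\beta(\Gamma)=(X'\Omega X)^{-1}X'\Omega y,\qquad A_\Gamma=\Omega-\Omega X(X'\Omega X)^{-1}X'\Omega .$$
These are the estimators of MS. The feasible version of their system is
$$\operatorname{tr}[(D')^\ell A_\Gamma]=0,\qquad \ell=1,\dots,L. \tag{2}$$
The arXiv version of MS leaves open whether it has a solution when $L>1$.

**Theorem 2.** *Suppose Assumption 1 holds. Then $X$ has full rank with probability approaching one, and the following estimators are defined on that event.*

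*(i) If $KL\le T/10$, then (2) has a unique solution $\hat\Gamma=\sum_\ell\hat\gamma_\ell D^\ell$ with $\sum_\ell|\hat\gamma_\ell|\le1/4$, and*
$$r'\hat\beta(\hat\Gamma)-\theta=O_p(T^{-1/2}+L/T).$$
*Using this estimator when $L\le\sqrt T$, and OLS otherwise, gives an error of $O_p(T^{-1/2})$.*

*(ii) If $L$ is fixed and $K(L+1)\le(1-c_0)T$, then for large $T$ there is a symmetric $\hat\Gamma$, depending only on $X$, with $\|\hat\Gamma\|\le1-c$ and $r'\hat\beta(\hat\Gamma)-\theta=O_p(T^{-1/2})$.*

Together, Theorems 1 and 2 show an abrupt change in the minimax rate. The term $K/T$ can be removed entirely when $KL/T$ is a small constant. It cannot be reduced in order when $KL/T$ is a large constant. Part (ii) shows that the constant three in Theorem 1 cannot be replaced by a number below one.

## 4 A known feedback direction

Now let the feedback have a single known direction. After a change of coordinates, $X=[x,W]$, where $W$ is strictly exogenous and $x_t=\tilde x_t+\sum_\ell a_\ell\varepsilon_{t-\ell}$. The scalars $a_\ell$ are unknown.

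Let $\Lambda$ be a matrix of smallest operator norm that satisfies
$$\Lambda=-\Lambda'=M_W\Lambda M_W,\qquad \operatorname{tr}[(D')^\ell(M_W+\Lambda)]=0,\quad \ell=1,\dots,L. \tag{3}$$
Estimate the first coefficient by
$$\hat\beta_1=\frac{x'(M_W+\Lambda)y}{x'M_Wx},$$
and the others by regressing $y-x\hat\beta_1$ on $W$. Because $x'\Lambda x=0$, the correction recenters the numerator of OLS and leaves its denominator unchanged.

**Theorem 3.** *Suppose Assumption 1 holds and only the first regressor receives feedback.*

*(i) Let $K\le(1/2-c_0)T$ and $KL\le C_0T$. Use the estimator above if $5L\le c_0K$, in which case (3) is solvable, and use OLS otherwise. Then $\hat\theta-\theta=O_p(T^{-1/2})$.*

*(ii) Let $K\ge(1/2+c_0)T$ and $\theta=\beta_1$. Then $\inf_{\hat\theta}\sup\mathbb P(|\hat\theta-\theta|\ge c)\ge1/3$ for large $T$, even with $L=1$ and $N(0,1)$ errors.*

In both examples after Theorem 1, revealing the direction restores the rate $T^{-1/2}$. For $L=1$, Theorems 2(ii) and 3(ii) also show that the range of $K/T$ covered by MS for arbitrary designs can be extended from $1/5$ to any number below $1/2$, but not beyond $1/2$.

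## Appendix A Proofs

Let $u_\ell=(\varepsilon_{1-\ell},\dots,\varepsilon_{T-\ell})'$. We use four known results.

**(F1)** If $\xi$ is a standard Gaussian vector, $f$ is smooth and $q\ge1$, then $\mathbb E|f(\xi)-\mathbb Ef(\xi)|^q\le C_q\mathbb E\|\nabla f(\xi)\|^q$ (Pisier, 1986).

**(F2)** If $G$ is an $n\times k$ standard Gaussian matrix, then $\mathbb E\|AG\|\le C(\|A\|_F+\sqrt k\|A\|)$ (Chevet's inequality; Vershynin, 2018). By (F1), a bound of the same form holds for each higher moment. For $n\ge k$, the smallest singular value of $G$ exceeds $\sqrt n-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** A smooth positive density $q$ on $\mathbb R^n$ satisfies $\mathrm{KL}(q\,\|\,N(0,I))\le\frac12\mathbb E_q\|\nabla\log q(\xi)+\xi\|^2$ (Gross, 1975).

**(F4)** Let $0<s<2\pi$. If a trigonometric polynomial of degree at most $L$ is bounded by one outside a subset of the circle of measure at most $s$, then it is bounded everywhere by $\mathcal T_{2L}(\sec(s/4))$. Here $\mathcal T_{2L}$ is the Chebyshev polynomial (Tikhonov and Yuditskii, 2020).

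### A.1 Auxiliary lemmas

**Lemma 1 (Hidden direction).** *Let $N=R(I-S)^{-1}R$ be $n\times n$, with $R$ symmetric positive definite and $S$ skew-symmetric. Suppose that $\|R\|\le1$, $\|S\|\le2$, $\operatorname{tr}R^2\le C_1k$, and*
$$\nu:=1-k^{-1}\operatorname{tr}[S'S(I+S'S)^{-1}]\ge c_1>0.$$
*There are $\tau_0,C>0$, depending only on $(c_1,C_1)$, such that for each $\tau\in(0,\tau_0]$ there exist two laws $Q_\pm$ of $(\tilde G,\alpha,\varepsilon)\in\mathbb R^{n\times k}\times\mathbb R^k\times\mathbb R^n$ with the following properties. Put*
$$G=\tilde G+R^{-1}N\varepsilon\alpha',\qquad w=\varepsilon-RG\alpha. \tag{4}$$

*(i) $(G,w)$ has the same law under $Q_+$ and $Q_-$, and $G$ is standard Gaussian.*

*(ii) $\mathbb E\|\alpha\|\le C\tau$, $\ \mathbb E|e_1'\alpha\mp\tau|\le C\tau/\sqrt k$, and $\mathbb E\|N\varepsilon\alpha'\|\le C\tau\sqrt k$.*

*(iii) If $\pi_\pm$ is the marginal law of $(\tilde G,\alpha)$, then $Q_\pm$ is within $C\tau$ of $\pi_\pm\otimes N(0,I_n)$ in total variation.*

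*Proof.* Write $\xi=O_*(b)$ if $(\mathbb E\|\xi\|^q)^{1/q}\le C_qb$ for every $q\ge1$, with $C_q$ depending only on $(q,c_1,C_1)$. Let $B=R^{-1}N=(I-S)^{-1}R$. Then
$$B'(I+S)=R,\qquad RB=N,\qquad \|B\|\le1,\qquad\|N\|\le1. \tag{5}$$
The Frobenius norms of $R$, $B$ and $N$ are $O(\sqrt k)$, and $\|S\|_F^2\le5k$. For standard Gaussian $G$, (F2) shows that $\|SG\|$ and $\|RG\|$ are $O_*(\sqrt k)$. Hence $\|SG\|_F=O_*(k)$.

Define
$$F=\nu I_k+G'SG/k.$$
Since $G'SG$ is skew-symmetric, $\det F>0$ and $\|F^{-1}\|\le1/\nu$.

*Step 1: the trace of the resolvent.* Let $\mu_G=k^{-1}\operatorname{tr}F^{-1}>0$ and $\bar\mu=\mathbb E\mu_G$. We show that $\bar\mu=1+O(1/k)$, following the standard Gaussian derivation of the Marchenko–Pastur equation.

The gradient of $\mu_G$ has norm at most $2\|SG\|_F/(\nu k)^2$. By (F1), $\mu_G-\bar\mu=O_*(1/k)$. Put $\Xi=GF^{-1}G'/k$. Integration by parts in the first factor $G$ gives
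$$\mathbb E\Xi=\bar\mu I-\mathbb E[\mu_GS\Xi]-k^{-2}\,\mathbb E[S'G(F')^{-1}F^{-1}G'],$$
and so
$$(I+\bar\mu S)\,\mathbb E\Xi=\bar\mu I-\mathbb E[(\mu_G-\bar\mu)S\Xi]-k^{-2}\,\mathbb E[S'G(F')^{-1}F^{-1}G'].$$

Multiply on the left by $(I+\bar\mu S)^{-1}$, which has norm at most one, and on the right by $S$. Then take traces. The last two terms contribute at most
$$\mathbb E\big[|\mu_G-\bar\mu|\,\|SG\|_F^2\big]/(\nu k)+\mathbb E\|SG\|_F^2/(\nu k)^2=O(1).$$
The definition of $F$ gives $\operatorname{tr}(\Xi S)=k(1-\nu\mu_G)$. If $it_j$ are the eigenvalues of $S$, it follows that
$$\nu\bar\mu+\frac1k\sum_j\frac{\bar\mu^2t_j^2}{1+\bar\mu^2t_j^2}=1+O(1/k).$$
As a function of $\bar\mu\ge0$, the left side has slope at least $\nu$ and equals one at $\bar\mu=1$. Thus $\bar\mu=1+O(1/k)$.

*Step 2: the two laws.* For $s_0\in[0,1/2]$, define
$$J=(I-s_0N)^{-1},\qquad V^{-1}=J'(I-s_0B'B)J.$$
The matrix $V$ is symmetric positive definite, and $J$, $V$ and $V^{-1}$ have bounded norms. Draw independently a standard Gaussian $G$, $w\sim N(0,V)$ and $\zeta\sim N(0,I_k)$. Set
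$$\alpha=F^{-1}\Big\{\tau\big(\pm e_1+\zeta/\sqrt k\big)+s_0G'SBJw/k\Big\},\qquad \varepsilon=w+RG\alpha,\qquad\tilde G=G-B\varepsilon\alpha'. \tag{6}$$

Since $BJw=O_*(\sqrt k)$, we have $\alpha=O_*(\tau+s_0)$. The function $s_0\mapsto\mathbb E\|\alpha\|^2$ is continuous and at most $C_2(\tau^2+s_0^2)$. It is the same for both signs, because $(\zeta,w)$ is symmetric. For small $\tau$ it maps $[0,2C_2\tau^2]$ into itself. Choose $s_0$ to be a fixed point. This defines $Q_\pm$ and proves (i).

Regard $\alpha$ as a function of the standard Gaussian variables $(G,\zeta,V^{-1/2}w)$. Differentiating (6) gives
$$F\,d\alpha=\frac{\tau\,d\zeta}{\sqrt k}+\frac{s_0}{k}\big(dG'SBJw+G'SBJ\,dw\big)-\frac1k\big(dG'SG+G'S\,dG\big)\alpha .$$
Hence the Jacobian of $\alpha$ has operator norm $O_*(\tau/\sqrt k)$.

Put $s=\|\alpha\|^2$ and $\mu=\zeta'\alpha/(\tau\sqrt k)$. Then $\mathbb Es=s_0$ and $\mathbb E\mu=\bar\mu$. Exchangeability of the columns of $G$ gives $\mathbb Ee_1'\alpha=\pm\tau\bar\mu$. By (F1) and Step 1,
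$$s-s_0=O_*(\tau^2/\sqrt k),\qquad \mu-1=O_*(1/\sqrt k),\qquad e_1'\alpha\mp\tau=O_*(\tau/\sqrt k). \tag{7}$$
Also $N\varepsilon=Nw+NRG\alpha=O_*(\sqrt k)$. This proves (ii).

*Step 3: the errors are nearly exogenous.* The map $(\tilde G,\alpha,\varepsilon)\mapsto(G,\alpha,w)$ is a composition of two shears, so it is a bijection with Jacobian one. Put $g=S(G\alpha-s_0BJw)$. By (6),
$$\zeta=\frac{\sqrt k}{\tau}\Big(\nu\alpha+\frac{G'g}{k}\Big)\mp\sqrt k\,e_1 .$$
The density $q$ of $Q_\pm$ therefore satisfies
$$-\log q=\tfrac12\|G\|_F^2+\tfrac12w'V^{-1}w+\tfrac12\|\zeta\|^2-\log\det F+\text{const}.$$

Hold $(\tilde G,\alpha)$ fixed and vary $\varepsilon$ in a direction $h$. Then
$$dG=Bh\alpha',\qquad dw=(I-sN)h,\qquad dg=(s-s_0)SBJh.$$
The last equality uses $sI-s_0J(I-sN)=(s-s_0)J$. Consequently,
$$-\nabla_\varepsilon\log q=B'G\alpha+(I-sN')V^{-1}w+\mu B'g+\frac{s-s_0}{\tau\sqrt k}J'B'S'G\zeta-\nabla_\varepsilon\log\det F .$$

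By (5) and the choice of $V$, we have the exact identity
$$B'G\alpha+(I-s_0N')V^{-1}w+B'g=B'(I+S)G\alpha+\{I-s_0B'(I+S)B\}Jw=RG\alpha+w=\varepsilon .$$
Subtracting it gives
$$-\nabla_\varepsilon\log q-\varepsilon=(\mu-1)B'g+(s-s_0)\Big\{\frac{J'B'S'G\zeta}{\tau\sqrt k}-N'V^{-1}w\Big\}-\nabla_\varepsilon\log\det F .$$

Here $g=O_*(\tau\sqrt k)$, and the term in braces is $O_*(\sqrt k/\tau)$. Moreover,
$$\nabla_\varepsilon\log\det F=k^{-1}B'SG\{F^{-1}-(F')^{-1}\}\alpha=O_*(\tau/\sqrt k).$$
By (7), $\mathbb E\|\nabla_\varepsilon\log q+\varepsilon\|^2\le C\tau^2$.

Apply (F3) to the conditional density of $\varepsilon$ given $(\tilde G,\alpha)$ and average. This gives $\mathrm{KL}(Q_\pm\,\|\,\pi_\pm\otimes N(0,I))\le C\tau^2$. Pinsker's inequality proves (iii). ∎

**Lemma 2 (A nearly symmetric causal filter).** *Let $m\ge4$ and $a=\pi/m$. Define $p(z)=\sum_{\ell=1}^{m-1}p_\ell z^\ell$ by*
$$p_\ell=-\frac{2(1-\ell/m)\sin(\ell a)}{m^2\sin a}.$$
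*Then $\sum_\ell|p_\ell|\le1/2$. For $2a\le|\omega|\le\pi$, the number $p(e^{i\omega})$ has positive real part. Its argument $\phi(\omega)$ and the function $v(\omega)=|p(e^{i\omega})|/\cos\phi(\omega)$ satisfy*
$$|\tan\phi|\le\tfrac32,\qquad (m\omega)^{-2}\le v(\omega)\le\min\{1,C(m\omega)^{-2}\},\qquad\sum_{|\omega_j|\ge2a}\sin^2\phi(\omega_j)\le0.99\,\frac Tm+2.$$

*Proof.* The first claim follows from $\sin a\ge2/m$. With $\chi(z)=1-2z\cos a+z^2$, we claim that
$$m^2p(z)=-\frac{2z\,\{m\chi(z)+(z^2-1)(1+z^m)\}}{m\,\chi(z)^2}.$$
The expression in braces and its derivative vanish at $e^{\pm ia}$. Hence the right side is a polynomial of degree $m-1$. Modulo $z^{m+1}$, it equals $-2z/\chi+(2z/m)(z/\chi)'$. The expansion $z/\chi=\sum_\ell z^\ell\sin(\ell a)/\sin a$ then gives the stated coefficients.

On the unit circle the identity becomes
$$m^2(\cos a-\cos\omega)\,p(e^{i\omega})=1-i\rho(1+e^{im\omega}),\qquad\rho=\frac{\sin\omega}{m(\cos a-\cos\omega)}. \tag{8}$$
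By symmetry, it suffices to consider $2a\le\omega\le\pi$. There,
$$0\le\rho=\frac1{2m}\Big(\cot\frac{\omega-a}2+\cot\frac{\omega+a}2\Big)\le\bar\rho(\omega):=\frac1m\Big(\frac1{\omega-a}+\frac1{\omega+a}\Big)\le\frac4{3\pi}.$$
Thus $1-i\rho(1+e^{im\omega})$ has real part at least $0.57$ and imaginary part at most $0.85$ in absolute value. Combining this with $|p|\le1/2$ and $c\omega^2\le\cos a-\cos\omega\le\omega^2/2$ proves the bounds on $\tan\phi$ and $v$.

The distance from $1$ to the ray with argument $\phi$ is $|\sin\phi|$. So (8) gives $\sin^2\phi\le4\bar\rho^2$. Since $\bar\rho$ is decreasing, the sum in the lemma is at most
$$8\bar\rho(2a)^2+\frac{4T}\pi\int_{2a}^\infty\bar\rho(\omega)^2\,d\omega\le2+\frac{4(4/3+\log3)}{\pi^2}\,\frac Tm\le2+0.99\,\frac Tm.\qquad∎$$

**Lemma 3 (Adding controls).** *Let $W$ be a fixed $T\times(K-k)$ matrix of full column rank. Consider two priors, indexed by $\pm$, on $\tilde X_1\in\mathbb R^{T\times k}$ and $b,\alpha_1,\dots,\alpha_L\in\mathbb R^k$. Let the errors be i.i.d. $N(0,1)$ and independent of these parameters. Put $X_1=\tilde X_1+\sum_\ell u_\ell\alpha_\ell'$ and $y_1=X_1b+\varepsilon$.*

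*Suppose the two laws of $(M_WX_1,M_Wy_1)$ are within $0.1$ in total variation. Suppose also that, for some $\lambda,\Delta>0$, each prior gives probability at least $0.9$ to an event on which*
$$\tilde X_1'M_W\tilde X_1\succeq\lambda^2TI,\qquad\sum_\ell\|\alpha_\ell\|\le\lambda,\qquad\mp e_1'b\ge\Delta .$$
*Then $\inf_{\hat\theta}\sup\mathbb P(|\hat\theta-\theta|\ge\lambda\Delta)\ge1/3$. The supremum may be restricted to models that satisfy Assumption 1(i)–(iii) and are built from these events by adding the strictly exogenous controls $W$.*

*Proof.* An invertible linear change of regressors lets us take $r=\lambda e_1$. Let $\Phi$ and $\delta$ have i.i.d. $N(0,\eta^2)$ entries, independent of everything else. Set
$$\tilde X=[\tilde X_1+W\Phi,\ W],\qquad\beta=(b',(\delta-\Phi b)')',$$
with feedback vectors $(\alpha_\ell',0')'$. The data are $W$, $X_1+W\Phi$ and $y_1+W\delta$.

As $\eta\to\infty$, a fixed shift of $(\Phi,\delta)$ becomes negligible in total variation. By dominated convergence, the distance between the law of the data and the law of $(W,M_WX_1+W\Phi,M_Wy_1+W\delta)$ tends to zero. For large $\eta$, the two data laws $\mathbb P_\pm$ are therefore within $0.11$.

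On the stated events, $\tilde X$ has full rank and
$$\|(v',0')'\|_\sim^2=Tv'(\tilde X_1'M_W\tilde X_1)^{-1}v\le\|v\|^2/\lambda^2. \tag{9}$$
So Assumption 1(iii) holds there, and $\mp\theta\ge\lambda\Delta$. Every estimator satisfies $\mathbb P_+(\hat\theta\ge0)+\mathbb P_-(\hat\theta<0)\ge0.89$. Under one of the priors, the stated event and an error of at least $\lambda\Delta$ thus occur together with probability at least $0.445-0.1>1/3$. ∎

The estimators $r'\hat\beta(\Gamma)$ are invariant to linear changes of regressors. In the next lemma we may therefore take $\tilde X'\tilde X=TI$. Let $\tilde A_\Gamma$ be $A_\Gamma$ computed from $\tilde X$, and let $\tilde b=(\tilde X'\Omega\tilde X)^{-1}\tilde X'\Omega\varepsilon$. Define
$$Z_\Gamma=|r'\tilde b|+\sum_\ell\frac{\|u_\ell\|}{\sqrt T}\,|\alpha_\ell'\tilde b|+\sum_\ell\frac{\|\alpha_\ell\|}T\,\big|u_\ell'\tilde A_\Gamma\varepsilon-\sigma^2\operatorname{tr}[(D')^\ell\tilde A_\Gamma]\big| .$$
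The lemma is a quantitative form of the MS bias expansion that is uniform in $L$.

**Lemma 4 (Expansion).** *Under Assumption 1, $X$ has full rank with probability approaching one. The following statements hold with $O_p(1)$ factors that are common to all $\Gamma$ with $\|\Gamma\|\le1-c$.*

*(i) $\|A_\Gamma-\tilde A_\Gamma\|_*=O_p(1)$, and $\Gamma\mapsto r'\hat\beta(\Gamma)$ is Lipschitz in operator norm with constant $O_p(1)$.*

*(ii) $|r'\hat\beta(\Gamma)-\theta|\le O_p(1)\big\{Z_\Gamma+T^{-1}\max_\ell|\operatorname{tr}[(D')^\ell\tilde A_\Gamma]|\big\}$.*

*In addition, $\mathbb EZ_\Gamma\le CT^{-1/2}$ for each non-random $\Gamma$ in this set.*

*Proof.* Let $Y=X-\tilde X=\sum_\ell u_\ell\alpha_\ell'$. Then $\|Y\|_*=O_p(\sqrt T)$. Put $E=\tilde X'Y/T$, so that $\|E\|=O_p(1)$. We have
$$E^2=\sum_{\ell,j}(\tilde X'u_\ell/T)(\alpha_\ell'\tilde X'u_j/T)\,\alpha_j' ,$$
and Cauchy–Schwarz gives $\mathbb E\|E^2\|\le\sigma^2/\sqrt T$. Hence $(I+E)^{-1}=(I-E^2)^{-1}(I-E)$ exists with probability approaching one and has norm $O_p(1)$.

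Since $\|Xv\|\ge\sqrt T\|(I+E)v\|$, we obtain $\|(X'X)^{-1}\|=O_p(1/T)$. The symmetric part of $\Omega$ is at least $cI$. It follows that $\|A_\Gamma\|$ and $\|\tilde A_\Gamma\|$ are bounded, and that $\|(X'\Omega X)^{-1}\|=O_p(1/T)$. Both $X(X'\Omega X)^{-1}$ and $(X'\Omega X)^{-1}X'$ have norm $O_p(T^{-1/2})$.

Now start from the identity
$$I=(X-Y)(\tilde X'\Omega\tilde X)^{-1}\tilde X'\Omega+\Omega^{-1}\tilde A_\Gamma .$$
Since $A_\Gamma X=0$ and $\tilde X'\tilde A_\Gamma=0$, it yields
$$A_\Gamma-\tilde A_\Gamma=-A_\Gamma Y(\tilde X'\Omega\tilde X)^{-1}\tilde X'\Omega-\Omega X(X'\Omega X)^{-1}Y'\tilde A_\Gamma,$$
$$\hat\beta(\Gamma)-\beta=\tilde b-(X'\Omega X)^{-1}X'\Omega Y\tilde b+(X'\Omega X)^{-1}Y'\tilde A_\Gamma\varepsilon .$$
These give the nuclear norm bound and part (ii). The differential of $r'\hat\beta$ is $r'(X'\Omega X)^{-1}X'(d\Omega)\Omega^{-1}A_\Gamma\varepsilon$, which gives the Lipschitz bound.

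For non-random $\Gamma$ and $v$, we have $\mathbb E(v'\tilde b)^2\le C\|v\|^2/T$. The quadratic form $u_\ell'\tilde A_\Gamma\varepsilon$ has mean $\sigma^2\operatorname{tr}[(D')^\ell\tilde A_\Gamma]$ and variance at most $C\|\tilde A_\Gamma\|_F^2\le CT$. These bounds and $\sum_\ell\|\alpha_\ell\|\le1$ prove the last claim. ∎

**Lemma 5 (Skew-symmetric correction).** *Let $W$ have rank $K-1$. If $K\le(1/2-c_0)T$, $KL\le C_0T$ and $5L\le c_0K$, then (3) has a solution with $\|\Lambda\|\le C$.*

*Proof.* For $\gamma\in\mathbb R^L$, let $N_\gamma=\sum_\ell\gamma_\ell D^\ell$ and $Y_\gamma=M_W(N_\gamma-N_\gamma')M_W/2$. We first show that
$$|\operatorname{tr}(N_\gamma'M_W)|\le C\|Y_\gamma\|_* . \tag{10}$$

Take $\gamma\ne0$ and put $f(\omega)=\sum_\ell\gamma_\ell\sin(\ell\omega)$. The skew-symmetric part of $\sum_\ell\gamma_\ell D_c^\ell$ has singular values $|f(\omega_j)|$. It differs from $Y_\gamma$ by a matrix of rank at most $d=2K+2L$. By Weyl's inequalities, $\|Y_\gamma\|_*$ is at least the sum of the $|f(\omega_j)|$ with the $d$ largest omitted.

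Let $d_1=\lceil c_0K\rceil$, and let $t$ be the $(d+d_1)$-th largest of the $|f(\omega_j)|$. Then $d_1t\le\|Y_\gamma\|_*$. The set $\{|f|>t\}$ consists of at most $2L$ arcs and contains fewer than $d+d_1$ Fourier frequencies. Its measure is therefore at most
$$2\pi(d+d_1+2L)/T\le s:=4\pi(1+c_0)K/T\le2\pi(1-c_0).$$
In particular, $t>0$. By (F4),
$$\max|f|\le t\,\{\sec(s/4)+\tan(s/4)\}^{2L}\le t\,e^{CLs}\le Ct.$$
Hence $\sum_j|f(\omega_j)|\le\|Y_\gamma\|_*+Cdt\le C\|Y_\gamma\|_*$. Fourier inversion gives $|\gamma_\ell|\le C\|Y_\gamma\|_*/T$. Since $\operatorname{tr}N_\gamma=0$, we have $|\operatorname{tr}(N_\gamma'M_W)|\le K\sum_\ell|\gamma_\ell|$. With $KL\le C_0T$, this proves (10).

By (10), the linear functional $Y_\gamma\mapsto-\operatorname{tr}(N_\gamma'M_W)$ is well defined and has norm at most $C$ with respect to the nuclear norm. By the Hahn–Banach theorem, it equals $\operatorname{tr}(Y_\gamma'\Lambda_0)$ for some matrix with $\|\Lambda_0\|\le C$. Then $\Lambda=M_W(\Lambda_0-\Lambda_0')M_W/2$ solves (3). ∎

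### A.2 Proofs of the theorems

**Proof of Theorem 1.** (i) Apply Lemma 4 with $\Gamma=0$. The matrix $I-\tilde A_0$ is an orthogonal projection of rank $K$, so $|\operatorname{tr}[(D')^\ell\tilde A_0]|\le K$.

(ii) If $K<100\sqrt T$, a bound of order $T^{-1/2}$ suffices. Take no feedback and a fixed design with $\|r\|_\sim=1$. There are two coefficient vectors whose mean vectors are at distance $1/2$ and whose contrasts differ by $1/(2\sqrt T)$. Their Gaussian laws are within $1/4$ in total variation, which gives (1).

From now on let $K\ge100\sqrt T$. Put $m=\lceil3T/K\rceil$, so that $4\le m\le\min\{L+1,4T/K\}$. Take $p$ from Lemma 2, and set $p_\ell=0$ for $\ell\ge m$.

*The controls.* Let the $n$ columns of $U$ be a real orthonormal basis for the sinusoids with $|\omega_j|\ge2\pi/m$. Let $W$ be a basis for the span of the other sinusoids and the dummies for periods $1,\dots,m-1$. Its rank $K_W$ is at most $2T/m+m$. Put $k=K-K_W$.

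The matrix $N=U'p(D_c)U$ is normal, with eigenvalues $p(e^{i\omega_j})$ for $|\omega_j|\ge2\pi/m$. Define
$$R=\big\{(N^{-1}+(N')^{-1})/2\big\}^{-1/2},\qquad S=I-RN^{-1}R.$$
Then $S$ is skew-symmetric with eigenvalues $i\tan\phi(\omega_j)$, the eigenvalues of $R^2$ are $v(\omega_j)$, and $N=R(I-S)^{-1}R$. Lemma 2 gives $\|R\|\le1$, $\|S\|\le2$ and $\operatorname{tr}R^2\le CK$. It also gives
$$k\nu=K-K_W-\sum_{|\omega_j|\ge2\pi/m}\sin^2\phi(\omega_j)\ge K-2.99\,\frac Tm-m-2\ge\frac K{300}-\frac{4T}K-2\ge\frac K{400}.$$
Thus $\nu\ge1/400$ and $k\ge K/400$. Lemma 1 applies with absolute constants.

*The priors.* Draw $(\tilde G,\alpha)$ from $\pi_\pm$, independently of the errors. In Lemma 3, set
$$\tilde X_1=UR\tilde G,\qquad b=-\alpha,\qquad\alpha_\ell=p_\ell\alpha .$$
The vectors $\sum_\ell p_\ell u_\ell$ and $p(D_c)\varepsilon$ differ only in their first $m-1$ entries, which $M_W$ removes. Also $M_W=M_WUU'$ and $U'p(D_c)=NU'$. Therefore
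$$M_WX_1=M_WURG,\qquad M_Wy_1=M_WUw,$$
where $(G,w)$ is given by (4) with $U'\varepsilon\sim N(0,I_n)$ in place of $\varepsilon$. By Lemma 1(i) and (iii), the two laws of $(M_WX_1,M_Wy_1)$ are within $C\tau$ in total variation.

*The design bound.* Intersect the range of $M_W$ with the span of the sinusoids with $|\omega_j|\le2\pi K/T$. Let $U_0$ be an orthonormal basis of this intersection. Its dimension is at least
$$\min(T,2K)-K_W\ge k+c_0K.$$
At these frequencies $m|\omega_j|\le8\pi$. Lemma 2 thus gives $U_0'UR^2U'U_0\succeq(8\pi)^{-2}I$.

Events that depend only on $(\tilde G,\alpha)$ have the same probability under $\pi_\pm$ and $Q_\pm$. We compute under $Q_\pm$, where $G$ is standard Gaussian. By (F2), there is $c_2>0$ such that the smallest singular value of $U_0'URG$ exceeds $2c_2\sqrt K$ with probability approaching one. Moreover, in the notation of Lemma 1,
$$U_0'UR\tilde G=U_0'URG-U_0'UN\varepsilon\alpha'.$$

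Set $\lambda=c_2\sqrt{K/T}$ and $\tau=c_3\lambda$, where $c_3$ is a small constant. By Lemma 1(ii) and Markov's inequality, for large $T$ the bounds
$$\tilde X_1'M_W\tilde X_1\succeq c_2^2KI=\lambda^2TI,\qquad\|\alpha\|\le\lambda,\qquad\pm e_1'\alpha\ge\tau/2$$
hold jointly with probability at least $0.9$. For small $c_3$ the total variation distance is also below $0.1$. Since $\sum_\ell|p_\ell|\le1/2$, Lemma 3 applies with $\Delta=\tau/2$. It gives an error of $\lambda\tau/2=c_3c_2^2K/(2T)$, which proves (1).

(iii) Here $m\le4/c_0$. Decrease $c_3$ so that $\|\alpha\|\le\lambda\min_{\ell\le4/c_0}b_\ell$ can be added to the last event. By (9), the additional restriction then holds. ∎

**Proof of Theorem 2.** (i) For $\Gamma=\sum_\ell\gamma_\ell D^\ell$, we have $\operatorname{tr}[(D')^\ell\Omega]=-(T-\ell)\gamma_\ell$. So (2) is equivalent to $\gamma=f(\gamma)$, where
$$f_\ell(\gamma)=-\frac{\operatorname{tr}[(D')^\ell\Psi_\gamma]}{T-\ell},\qquad\Psi_\gamma=\Omega O(O'\Omega O)^{-1}O'\Omega,$$
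and $O$ is an orthonormal basis of the columns of $X$.

On the ball $\|\gamma\|_1\le1/4$, we have $\|\Omega\|\le5/4$ and $\|(O'\Omega O)^{-1}\|\le4/3$. Hence
$$\|\Psi_\gamma\|_*\le\tfrac{25}{12}K,\qquad\|\Psi_\gamma-\Psi_{\bar\gamma}\|_*\le\tfrac{55}9K\|\gamma-\bar\gamma\|_1 .$$
Since $KL/(T-L)\le1/9$, the map $f$ sends the ball into itself and is a contraction with constant $55/81$. This proves existence and uniqueness.

The same argument applied to $\tilde X$ gives a non-random solution $\tilde\gamma$, with matrix $\tilde\Gamma$. By Lemma 4(ii), $r'\hat\beta(\tilde\Gamma)-\theta=O_p(T^{-1/2})$. The contraction property and Lemma 4(i) give
$$\|\hat\gamma-\tilde\gamma\|_1\le\frac{81}{26}\,\frac L{T-L}\,\|A_{\tilde\Gamma}-\tilde A_{\tilde\Gamma}\|_*=O_p(L/T).$$
The Lipschitz bound in Lemma 4(i) now gives the stated rate. If $L>\sqrt T$, then $K<\sqrt T$ and Theorem 1(i) applies.

(ii) Let $H_\gamma=\sum_\ell\gamma_\ell\{D_c^\ell+(D_c')^\ell\}/2$. Its eigenvalues are $h_\gamma(\omega_j)$, where $h_\gamma(\omega)=\sum_\ell\gamma_\ell\cos(\ell\omega)$. Let $A(\gamma)$ be given by the formula for $A_\Gamma$ with $\Omega=\exp H_\gamma$, and put $f_\ell(\gamma)=\operatorname{tr}[D_c^\ell A(\gamma)]$.

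We have $A(\gamma)=\Omega^{1/2}\Pi\Omega^{1/2}$ for an orthogonal projection $\Pi$ of rank $T-K$. Hence $\gamma'f(\gamma)=\operatorname{tr}(H_\gamma e^{H_\gamma}\Pi)$ is at least the sum of the $T-K$ smallest values of $h_\gamma(\omega_j)e^{h_\gamma(\omega_j)}$.

For $\gamma\ne0$, the function $h_\gamma$ has finitely many zeros and sums to zero over any $L+1$ equally spaced points of the circle. It is therefore positive on at least a fraction $1/(L+1)$ of the circle. This observation is classical; see Babenko (1984).

By compactness of the unit sphere, there is $\eta>0$ such that, for every $\gamma\neq0$, $h_\gamma>\eta\|\gamma\|$ on at least a fraction $(1-c_0/2)/(L+1)$ of the circle. This set has at most $L$ arcs. For large $T$ it thus contains at least $K+cT$ Fourier frequencies. Since $he^h\ge-1$ for all $h$, and $he^h\ge h$ for $h\ge0$,
$$\gamma'f(\gamma)\ge T(c\eta\|\gamma\|-1).$$
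This is positive on a sphere of fixed radius $b$. By Brouwer's theorem, $f$ has a zero $\hat\gamma$ inside the sphere. Take the lexicographically smallest such zero.

Rescaling $\Omega$ does not change the estimator. We may therefore put $\Gamma(\gamma)=I-e^{-b\sqrt L}\exp H_\gamma$, which has norm at most $1-c$ on the ball, and $\hat\Gamma=\Gamma(\hat\gamma)$. The matrix $A_{\hat\Gamma}$ is symmetric and $D_c^\ell-D^\ell$ has rank $\ell$. So $\operatorname{tr}[(D')^\ell A_{\hat\Gamma}]=O(1)$, and Lemma 4(i) gives $\operatorname{tr}[(D')^\ell\tilde A_{\hat\Gamma}]=O_p(1)$.

It remains to bound $Z_{\hat\Gamma}$. Consider the following functions of $\gamma$:
$$\sqrt T\,r'\tilde b,\qquad\sqrt T\,\alpha_\ell'\tilde b,\qquad T^{-1/2}\big(u_\ell'\tilde A_\Gamma\varepsilon-\mathbb E\,u_\ell'\tilde A_\Gamma\varepsilon\big).$$
The matrices $\sqrt T(\tilde X'\Omega\tilde X)^{-1}\tilde X'\Omega$ and $\tilde A_\Gamma$ have derivatives of every fixed order that are bounded in operator norm on the ball. As in Lemma 4, the displayed functions and their derivatives therefore have bounded second moments.

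Sobolev's inequality bounds the squared supremum of each function by a constant times the integral of its squared derivatives of orders $0,\dots,L$. Thus $\sup_{\|\gamma\|\le b}Z_{\Gamma(\gamma)}=O_p(T^{-1/2})$, and Lemma 4(ii) completes the proof. ∎

**Proof of Theorem 3.** (i) If $5L>c_0K$, then $K^2\le CT$ and Theorem 1(i) applies. Otherwise Lemma 5 gives $\|\Lambda\|\le C$.

The estimator is invariant to residualizing $\tilde x$ on $W$, rescaling it, and changing the basis of $W$. We may therefore take $\tilde X'\tilde X=TI$, so that $\|r\|\le1$ and $\sum_\ell|a_\ell|\le1$. By (3),
$$\hat\beta_1-\beta_1=\frac{\tilde x'(M_W+\Lambda)\varepsilon+\sum_\ell a_\ell u_\ell'(M_W+\Lambda)\varepsilon}{x'M_Wx}.$$
The linear form and each quadratic form in the numerator have mean zero and variance at most $CT$. The denominator is at least $(\tilde x'x)^2/T=T\{1+o_p(1)\}$. Hence $\hat\beta_1-\beta_1=O_p(T^{-1/2})$. With $r=(r_1,r_2')'$,
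$$\hat\theta-\theta=(r_1-r_2'W'x/T)(\hat\beta_1-\beta_1)+r_2'W'\varepsilon/T=O_p(T^{-1/2}).$$

(ii) Fix an integer $h$ with $h/(2h+1)>1/2-c_0/2$. Split time into blocks of length $2h+1$. Consider the vectors $v$ that vanish on the leftover periods and satisfy, within each block,
$$v_{2h+1}=0,\qquad v_{2i}=(i/h)(v_{2i-1}-v_{2i+1}),\quad i=1,\dots,h.$$
For two such vectors $v$ and $\bar v$, each block contributes to $\bar v'Dv$ the amount
$$\sum_{i=1}^h\frac ih\,(\bar v_{2i-1}v_{2i-1}-\bar v_{2i+1}v_{2i+1})=\frac1h\sum_{i=1}^h\bar v_{2i-1}v_{2i-1}.$$
The odd positions within blocks carry at least one fifth of $\|v\|^2$. So on this space the form $\bar v'Dv$ is symmetric, and $v'Dv\ge\|v\|^2/(5h)$.

For large $T$, the space has dimension at least $n=T-K+1$. Let $U$ be an orthonormal basis of an $n$-dimensional subspace, and let $W$ be a basis of its orthogonal complement. Then $H=U'DU$ is symmetric and $H\succeq I/(5h)$.

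Put $\lambda^2=c_0/(20h)$. In Lemma 3, take $k=1$ and
$$\tilde X_1=U\tilde g,\quad\tilde g\sim N(0,H-\lambda^2I),\qquad\alpha_1=\pm\lambda,\qquad b=\mp\lambda .$$
Then $U'X_1\sim N(0,H)$ and $\operatorname{Cov}(U'X_1,U'\varepsilon)=\pm\lambda H$. It follows that $U'y_1\sim N(0,I-\lambda^2H)$, independently of $U'X_1$. This joint law is the same for both signs.

Finally, $H-\lambda^2I\succeq I/(10h)$ and $n\ge c_0T$. Hence $\|\tilde g\|^2\ge\lambda^2T$ with probability approaching one. Lemma 3 with $\Delta=\lambda$ proves the claim. ∎
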